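# Identifiability and tractability of constraint networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of constraint networks is identifiable, in the sense of Dechter and Pearl, if one can decide in polynomial time whether an explicitly listed relation is the solution set of a network in the class, and find such a network. We prove that identifiability coincides with tractability of the consistency problem in three general settings. The first covers every finite constraint language, over any finite domain, that can restrict a variable to any set of at most three values. Recognition is then either polynomial or coNP-complete, and the equivalence fails if three is replaced by two. The second covers every class of prescribed schemes, of arbitrary arity. The third covers networks of unknown topology, drawn from any proper minor-closed class, over a fixed domain. In particular, $k$-trees are identifiable over every fixed domain, contrary to what Dechter and Pearl expected. Finally, we settle their question on tightest approximations: a tightest constraint tree can be found in polynomial time, whereas finding a tightest $k$-tree is NP-hard for every $k\ge2$.

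## 1. Introduction

There are two ways to travel between a theory and its models. In reasoning, we hold the theory and search for a model. In structure identification, we hold all the models and search for a theory of a prescribed form. The second task looks as though it should be governed by different principles, since the solutions, which are normally the hard thing to obtain, are supplied at the outset. This paper shows that, for broad families of constraint networks, the two tasks have the same boundary of feasibility.

Dechter and Pearl [11] defined identifiability and observed that a given tractable scheme is identifiable. They left two gaps between the notions. First, they suggested that intractability prevents identification, but proved this only for unrestricted schemes. Second, they argued that tractability no longer suffices when the topology has to be discovered, and offered chains and $k$-trees as likely examples. They also asked whether a tightest tree approximation to the data can be found efficiently.

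The first gap has been closed in particular cases. Kavvadias and Sideri [20] classified the finite Boolean languages that contain the constants. Lagerkvist and Roy [21] classified all finite Boolean languages and proved hardness for certain languages on larger domains, including graph colouring. Gottlob [15] determined the complexity for the language of all $k$-ary relations on each domain. Horn theories, the other subject of [11], have recently been shown by Babin [2] to admit no output-polynomial construction of tightest approximations unless P = NP.

Less is known about the second gap. Constraint trees are identifiable [10,24] by methods descended from that of Chow and Liu [7]. In the probabilistic setting, maximizing likelihood over $k$-trees is NP-hard [30], and Narasimhan and Bilmes [27] learn bounded-treewidth models under a strong connectivity assumption. Relational data need not satisfy any such assumption.

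Our main results are the following. The first and third are stated here assuming P ≠ NP.

1. *Languages.* A finite constraint language on a finite domain that contains all unary relations of size at most three is identifiable iff it is tractable (Theorem 4.4). The hypothesis holds whenever each variable may be given its own domain, as in [11].
2. *Given schemes.* For every class of schemes, recognition and consistency are polynomial-time Turing equivalent (Theorem 3.1).
3. *Unknown topologies.* Over a fixed domain with at least two values, the networks whose graphs lie in a proper minor-closed class are identifiable iff they are tractable, that is, iff the class has bounded treewidth (Theorem 3.7).

We proceed as follows. Section 2 gives the definitions and a construction that hides one solution among polynomially many others. Section 3 treats topological restrictions. It also shows that, over arbitrary domains, trees are strongly identifiable (Theorem 3.11) and chains are identifiable (Corollary 3.12), and it determines the status of $k$-trees (Theorem 3.14). Section 4 treats restrictions on the language. One reduction is deferred to the appendix.

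## 2. Preliminaries and basic tools

### 2.1. Networks, schemes, and languages

Let $V$ be a set of $n$ variables with values in a domain $D$. The data are a nonempty relation $\rho\subseteq D^V$, given as a list of $|\rho|$ tuples. We write $\Pi_S(\rho)$ for the projection of $\rho$ onto $S\subseteq V$.

**Definition 2.1** (*Network*). A *constraint* is a relation applied to a list of variables, its *scope*, in which repetitions are allowed. A *network* $N$ is a set of constraints, and $rel(N)$ is its set of solutions. It is *consistent* if $rel(N)\neq\emptyset$, it *contains* $\rho$ if $\rho\subseteq rel(N)$, and it *describes* $\rho$ if $\rho=rel(N)$. Its *constraint graph* joins two variables when they share a scope.

A *language* $\Gamma$ is a set of relations on $D$, and a *$\Gamma$-network* uses only relations from $\Gamma$. A *scheme* $H$ is a family of subsets of $V$, called *edges*, that covers $V$. A network with scheme $H$ has one explicitly listed relation on each edge. The *projection network* $\Pi_H(\rho)$ places $\Pi_e(\rho)$ on each edge $e$. It has the least solution set among the networks with scheme $H$ that contain $\rho$ [11,26].

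A class of networks is *tractable* if their consistency can be decided in polynomial time.

### 2.2. Identifiability

**Definition 2.2** (*Identifiability* [11]). The *recognition problem* for a class $C$ asks whether some network in $C$ describes a given $\rho$. The class is *identifiable* if a polynomial-time algorithm solves this problem and returns a description when there is one. It is *strongly identifiable* if the algorithm always returns a *tightest approximation*: a network $N\in C$ containing $\rho$ such that no $N'\in C$ satisfies $\rho\subseteq rel(N')\subsetneq rel(N)$.

The original definition measures time against both input and output. The networks needed in our classes have polynomial size, so this makes no difference.

### 2.3. Identifiability versus tractability

The passage from reasoning to identification rests on the following observation, used in [11].

**Lemma 2.3.** *Let $N$ contain $\rho$. Whether $N$ describes $\rho$ can be decided with polynomially many tests of whether a partial assignment extends to a solution of $N$.*

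**Proof.** Assign the variables in order by depth-first search, entering only branches that extend to a solution. Stop when the search ends or when $|\rho|+1$ solutions have been found. □

The opposite passage needs a network whose solutions are all known, except possibly for some that no small set of variables distinguishes from the known ones. This strategy goes back to [20] and [15]. We need a version in which the arity of the network is fixed while the size $r$ of those sets is arbitrary.

Fix $r$ and put $R=6r$. Given a 3-CNF formula $\varphi$ on $w_1,\dots,w_m$, introduce Boolean variables $\mu_0,\dots,\mu_R$ and form the clauses

$$\alpha\vee\neg\mu_0\vee\dots\vee\neg\mu_R\qquad(\alpha\text{ a clause of }\varphi),\tag{1}$$

$$\mu_i\vee\bigvee_{j\in J}\neg w_j\qquad(0\le i\le R,\ J\subseteq\{1,\dots,m\},\ |J|=R+1).\tag{2}$$

Let $K$ be the circuit that evaluates each clause from left to right, in the order written. Its gates are the inputs, their negations, and binary OR gates computing the prefixes of the clauses. An input is *accepted* if every clause evaluates to 1.

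Let $Z$ be the set of inputs in which some $\mu_i$ is 0 and at most $R$ of the $w_j$ are 1. Both $K$ and $Z$ can be constructed in polynomial time.

**Definition 2.4** (*Simulation*). A network *simulates* $K$ if:

(a) its variables include the inputs of $K$;

(b) restriction to the inputs is a bijection from its solutions to the accepted inputs, with an inverse computable in polynomial time;

(c) on solutions, each of its variables is a function of the values of at most two gates.

**Lemma 2.5.** *Let $N$ simulate $K$, and let $\rho$ consist of the solutions of $N$ whose inputs lie in $Z$. If $\varphi$ is unsatisfiable, then $N$ describes $\rho$. If $\varphi$ is satisfiable, then no network whose scopes contain at most $r$ variables describes $\rho$.*

**Proof.** If some $\mu_i$ is 0, clauses (1) hold, and clauses (2) say that at most $R$ of the $w_j$ are 1. If every $\mu_i$ is 1, clauses (2) hold, and clauses (1) say that $w$ satisfies $\varphi$. Thus the accepted inputs are the members of $Z$ and the inputs $(w,1,\dots,1)$ with $w\models\varphi$. This proves the first assertion.

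For the second, let $h\notin\rho$ be the solution with an input of the latter kind. On this input, the value of every gate is forced by the values of at most three inputs. Indeed, a prefix of (2) is forced by $\mu_i=1$. A prefix of (1) either lies within $\alpha$ or contains the true clause $\alpha$, so it is forced by the variables of $\alpha$.

By (c), the values of $h$ on any $r$ variables are therefore forced by at most $6r=R$ inputs. Keep those inputs and set all others to 0. The result lies in $Z$, since there are $R+1$ variables $\mu_i$. Hence $h$ agrees on any $r$ variables with some tuple of $\rho$. It follows that $h$ satisfies every constraint on at most $r$ variables that all of $\rho$ satisfies. □

## 3. Topology-based identification

### 3.1. Identifying networks with a given scheme

In this subsection the scheme is part of the input, and neither arities nor domains are bounded. Recognition asks whether $\Pi_H(\rho)$ describes $\rho$. In database terms, it asks whether $\rho$ satisfies a join dependency, which is coNP-complete for unrestricted schemes [23].

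**Theorem 3.1.** *For every class of schemes, recognition and consistency are polynomial-time Turing equivalent. Both reductions query only the scheme of their input.*

One direction is Lemma 2.3. For the other, we pad tuples with new symbols, a familiar device in reductions of this kind. We apply it to pieces of the scheme that resemble the hinges of Gyssens, Jeavons, and Cohen [18].

For $W\subseteq V$, let $H[W]$ be the scheme with edges $e\cap W$, for $e\in H$. A recognition oracle for $H$ also serves for $H[W]$: give the variables outside $W$ a constant value. Call $W$ *prime* if, for every edge $e$, the set $W\setminus e$ is empty or connected in the constraint graph.

**Lemma 3.2.** *If $W$ is prime, the consistency of a network with scheme $H[W]$ can be decided in polynomial time with one recognition query.*

**Proof.** In this proof, edges are those of $H[W]$, and $R_e$ is the relation on $e$. If two edges, possibly equal, cover $W$, try all pairs of their tuples. So assume that no two edges cover $W$.

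Call $t\in R_e$ *viable* if its restriction to every edge $f\subseteq e$ lies in $R_f$. If some edge has no viable tuple, the network is inconsistent. Otherwise, let $\partial e$ be the set of variables of $e$ with a neighbour in $W\setminus e$. For each viable $t\in R_e$, put into $\rho$ the row that equals $t$ on $e$ and carries a new symbol $*(e,t|_{\partial e})$ throughout $W\setminus e$.

The tuples of $\Pi_e(\rho)$ without new symbols are exactly the viable tuples of $R_e$. Hence the solutions of the projection network without new symbols are exactly the solutions of the given network. None of them is in $\rho$.

Now let $z$ be a solution of the projection network that contains $*(e,s)$. On any edge containing an occurrence of this symbol, $z$ agrees with a row carrying the symbol. Since $W\setminus e$ is connected, $z$ equals $*(e,s)$ on all of $W\setminus e$, and equals $s$ on $\partial e$. Any other new symbol $*(f,s')$ in $z$ would likewise fill $W\setminus f$. That is impossible, because $W\setminus f$ meets $W\setminus e$. Thus $z|_e$ is viable, and $z$ is its row in $\rho$.

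The given network is therefore consistent iff the projection network fails to describe $\rho$. □

**Proof of Theorem 3.1.** We maintain a set $U$, initially $V$, and a network on $H[U]$ that is consistent iff the input is. If an edge contains $U$, we test its tuples directly. Otherwise choose an edge $e$ and a component $C$ of $U\setminus e$, with $|C|$ minimum over all such choices. Let $B\subseteq e$ be the set of neighbours of $C$ in $U\setminus C$, and put $W=C\cup B$.

We claim that $W$ is prime. Suppose $W\setminus f$ is disconnected. Since $B$ is a clique, some component $C'$ of $W\setminus f$ lies in $C$. All its neighbours in $U$ lie in $W$, so it is also a component of $U\setminus f$. Minimality gives $C'=C$. Then $B\subseteq f$, and $W\setminus f=C$ is connected, a contradiction.

For each tuple $t$ on $e$, temporarily replace the relation on $e$ by $\{t\}$, project all relations onto $W$, and apply Lemma 3.2. Delete the tuples $t$ that fail this test. Then project all relations onto $U\setminus C$.

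Every old solution restricts to a new one. Conversely, a new solution uses a surviving tuple on $e$, so its values on $B$ extend to a solution on $W$. Every edge of $H[U]$ that meets $C$ lies in $W$, so the two assignments combine into an old solution. Each round shrinks $U$ and enlarges no table. □

Grohe's theorem [17] implies that, unless FPT = W[1], a recursively enumerable class of schemes of bounded arity is tractable iff it has bounded treewidth. This gives the following.

**Corollary 3.3.** *Unless FPT = W[1], recognition for such a class is polynomial iff the class has bounded treewidth.*

### 3.2. Identifying an unknown topology

We now fix the domain $D$ and require only that the constraint graph belong to a class $\mathcal G$. Our algorithm is a dynamic program over separators, in the tradition of [1,27]. Those algorithms process the components left by a separator one at a time. That is not safe here, because a variable in one component may carry information that is needed to describe another within the permitted width. We must consider all unions of components. The key fact is that explicitly listed data admit only polynomially many such unions, up to symmetry.

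**Definition 3.4** (*Separation and profile*). For $s\in\Pi_S(\rho)$, let $\rho_s$ be the set of tuples of $\rho$ extending $s$. For $A\subseteq V\setminus S$, write $S\twoheadrightarrow A$ if

$$\rho_s=\Pi_A(\rho_s)\times\Pi_{V\setminus A}(\rho_s)\qquad\text{for every }s\in\Pi_S(\rho).$$

This is a multivalued dependency [12]. The *column* of a variable is the list of its values in the tuples of $\rho$. The *profile* of $A$ is the multiset of the columns of its variables.

**Lemma 3.5.** *Let $|S|\le k+1$ and $q=|D|^{k+1}$. The sets $A$ with $S\twoheadrightarrow A$ have at most $|\rho|^q(n+1)^{|D|^q}$ distinct profiles.*

**Proof.** The condition $S\twoheadrightarrow A$ says that, for $t,t'\in\rho_s$, the tuple equal to $t$ on $A$ and to $t'$ elsewhere lies in $\rho_s$. The sets with this property are closed under complement in $V\setminus S$. Applying the property twice shows that they are closed under intersection. They are therefore the unions of the blocks of a partition of $V\setminus S$, and each $\rho_s$ is a product over those blocks.

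Call a block *varying* if some $\rho_s$ has at least two projections on it. Each of the at most $q$ tuples $s$ accounts for at most $\log_2|\rho|$ varying blocks. There are thus at most $|\rho|^q$ unions of varying blocks.

Every variable in another block is a function of the values on $S$. These variables have at most $|D|^q$ distinct columns, and each column occurs between 0 and $n$ times in a profile. □

**Theorem 3.6.** *Fix a finite domain, any language $\Gamma$ on it, and a minor-closed class $\mathcal G$ of bounded treewidth. The $\Gamma$-networks with constraint graph in $\mathcal G$ are identifiable.*

**Proof.** Let $k$ bound the treewidth. A *piece* is a $\Gamma$-network on variables $S\cup A\subseteq V$, with an ordered *boundary* $S$ of size at most $k+1$ and a disjoint *interior* $A$. Pieces are built from the empty piece by five operations:

- adding a new isolated variable to the boundary;
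- adding a constraint on boundary variables;
- moving a boundary variable to the interior;
- reordering the boundary;
- uniting two pieces with the same boundary and disjoint interiors.

These operations produce exactly the networks of treewidth at most $k$. Only finitely many different constraints can be placed on a boundary.

The class $\mathcal G$ has finitely many excluded minors [29], so it is definable in monadic second-order logic. By Courcelle's theorem [9], we can assign the graph of each piece a *type* from a finite set with two properties. The type produced by an operation is determined by the operation and the types of its arguments. The type of a graph with empty boundary determines whether it belongs to $\mathcal G$.

Call a piece $P$ *sound* if $S\twoheadrightarrow A$ and, for every $s\in\Pi_S(\rho)$, the solutions of $P$ extending $s$ are exactly $\Pi_{S\cup A}(\rho_s)$. Soundness can be tested in polynomial time, by checking containments and counting solutions along a tree decomposition. The *signature* of $P$ consists of its boundary, the profile of its interior, the relation $\Pi_S(rel(P))$, and its type. By Lemma 3.5, sound pieces have polynomially many signatures.

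A *renaming* of a piece is a permutation of $V$ that fixes its boundary and preserves columns. It maps $\rho$ to itself, so it preserves soundness and signature.

*Algorithm.* Keep a table with one sound piece per signature, starting with the empty piece. Apply every operation to stored pieces, first renaming their interiors, when possible, to meet the disjointness requirements. Store each result that is sound and has a new signature. When nothing more can be added, look for a piece with empty boundary, interior $V$, and graph in $\mathcal G$.

The running time is polynomial. A piece of the kind sought describes $\rho$, by soundness. It remains to show that one is found whenever a description $N$ exists. Consider a construction of $N$ that ends with empty boundary, and a piece $P$ occurring in it. The remaining constraints form a network $N_0$ on $V\setminus A$.

First, $P$ is sound. The networks $P$ and $N_0$ share only the variables $S$. Hence each $\rho_s$ consists of all combinations of their solutions extending $s$.

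Second, $P$ may be replaced by any sound piece $P'$ with the same signature, renamed to have interior $A$. The graph remains in $\mathcal G$ because the types agree. A solution of $N_0$ with boundary values $s$ extends through $P$ iff it extends through $P'$, because their boundary relations agree. When it does extend, $s\in\Pi_S(\rho)$, and soundness shows that the extensions are the same. The new network therefore still describes $\rho$.

Now traverse the construction from the bottom up, replacing each piece by a renamed stored piece. This is always possible. Once the arguments of an operation have been replaced, its result is sound by the first observation. The algorithm has formed that result up to renaming, so its signature is in the table, and the second observation applies. At the last step we obtain the required stored piece. □

Bounded treewidth is also necessary.

**Theorem 3.7.** *Fix a finite domain with at least two values and a minor-closed class $\mathcal G$ other than the class of all graphs. Consider all networks with constraint graph in $\mathcal G$.*

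(1) *If $\mathcal G$ has bounded treewidth, they are tractable and identifiable.*

(2) *Otherwise, their consistency problem is NP-complete and their recognition problem is coNP-hard.*

**Proof.** Part (1) follows from Theorem 3.6 and the usual dynamic program for consistency. In case (2), $\mathcal G$ contains every planar graph [28]. It also excludes some complete graph $K_{r+1}$, so every scope has at most $r$ variables. By Lemma 2.5, it suffices to simulate the circuit $K$ by a network with a planar constraint graph. We use crossovers in the manner of [22].

Take a Boolean variable for each gate, constraints on at most three variables defining the gates, and unary constraints setting the clause outputs to 1. Draw the incidence graph of variables and constraints in the plane, with polynomially many crossings of two edges each. Regard each edge as a wire carrying its variable. Replace each constraint vertex by the same constraint on new copies of its variables, drawn as a small triangle, edge, or point.

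At a crossing, place copies $x,x'$ of one variable to the west and east, and copies $y,y'$ of the other to the south and north. Add a central variable $z$ and the constraints

$$z=x\oplus y,\qquad z=x'\oplus y,\qquad z=x\oplus y'.$$

They force $x'=x$ and $y'=y$, and their scopes are three faces of a wheel. Finally, join consecutive copies along each wire by equality constraints.

The resulting graph is planar, and every variable is determined by at most two gates. This network simulates $K$. Fixing all $\mu_i$ to 1 also shows that consistency is NP-hard. □

### 3.3. Identifying trees and chains over arbitrary domains

For a spanning tree $T$ on $V$, with $n\ge2$, write $\rho_T=rel(\Pi_T(\rho))$. We seek a tree for which $\rho_T$ is minimal under inclusion. Dechter and Pearl asked whether the maximum-weight spanning tree for mutual information always has this property. It does not.

**Example 3.8.** Let $\rho$ consist of the triples $(x,y,z)\in\{1,\dots,6\}^3$ with $x\ne y$ and $z\in\{x,y\}$. Under the uniform distribution on $\rho$,

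$$I(X;Y)=\log_2\tfrac65\approx0.26,\qquad I(X;Z)=I(Y;Z)=\log_2 3-\tfrac12\log_2 5\approx0.42.$$

The selected tree is $X-Z-Y$, which admits all 216 triples. The tree $Z-X-Y$ admits only the 180 triples with $x\neq y$.

We use integer weights instead. Meiri, Dechter, and Pearl [24] derived such weights from redundancies among three variables, in order to find exact descriptions. Ours come from four variables.

Let $R_{xy}$ be the projection of $\rho$ on the ordered pair $(x,y)$, with $R_{xx}$ the identity on $\Pi_x(\rho)$. Note that $R_{xz}\subseteq R_{xy}\circ R_{yz}$.

**Definition 3.9** (*Implication weights*). For two-element sets of variables, write $\{x,y\}\to\{u,v\}$ if, for some ordering of each,

$$R_{xu}\circ R_{uv}\circ R_{vy}\subseteq R_{xy}.\tag{3}$$

Let $\preceq$ be the reflexive and transitive closure of $\to$, and put $w(f)=|\{e:e\preceq f\}|$.

These weights are computable in polynomial time. If $e\preceq f$, then $w(e)\le w(f)$, with equality only when $f\preceq e$.

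**Lemma 3.10.** *Suppose all tuples of $\rho_T$ satisfy $R_{xy}$. Then $\{x,y\}\preceq\{u,v\}$ for any two distinct vertices $u,v$ of the path from $x$ to $y$ in $T$.*

**Proof.** The edge relations agree on their unary projections, so any assignment satisfying the constraints along the path extends to $\rho_T$. The composition of the relations along the path is therefore contained in $R_{xy}$. When $u$ precedes $v$, that composition contains the left side of (3). □

**Theorem 3.11.** *Every maximum-weight spanning tree for $w$ is a tightest tree approximation. Hence constraint trees are strongly identifiable over arbitrary domains.*

**Proof.** We use an entropy potential, which the algorithm never has to compute. Let $p_x$ be the distribution of $x$ in a uniformly random tuple of $\rho$. Let $h(T)$ be the maximum entropy of a distribution on $\rho_T$ with unary marginals $p_x$. Let $i(\{x,y\})$ be the minimum mutual information of a distribution on $R_{xy}$ with marginals $p_x,p_y$. Then

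$$h(T)=\sum_{x\in V}H(p_x)-\sum_{e\in T}i(e).\tag{4}$$

The chain rule along the tree gives the upper bound. The Markov tree formed from the minimizing edge distributions attains it.

We need two monotonicity properties. First, $e\preceq f$ implies $i(e)\le i(f)$. To see this, assume (3) and draw values of $(u,v)$ from their minimizing distribution. Then, independently, draw a value of $x$ given that of $u$, and a value of $y$ given that of $v$, using the conditional distributions in $\rho$. The resulting pair lies in $R_{xy}$ and has marginals $p_x,p_y$. The data processing inequality gives the claim.

Second, $\rho_{T'}\subsetneq\rho_T$ implies $h(T')<h(T)$. The Markov tree on $T$ with the edge marginals of $\rho$ has the required unary marginals, and its support is all of $\rho_T$. Mix it, with a small weight $\varepsilon>0$, into a distribution attaining $h(T')$. The support grows. Since $-t\log t$ has infinite slope at 0, the entropy increases for small $\varepsilon$.

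Now let $T$ have maximum weight, and suppose $\rho_{T'}\subseteq\rho_T$. Any $j$ edges of $T$ form a forest, so the paths of $T'$ joining their endpoints use at least $j$ edges altogether. Hall's theorem gives a bijection $\pi$ from the edges of $T$ to those of $T'$, with $\pi(e)$ on the path joining the endpoints of $e$.

By Lemma 3.10, $e\preceq\pi(e)$. Since $T$ has maximum weight, $w(e)=w(\pi(e))$ for every $e$, and so also $\pi(e)\preceq e$. The first property and (4) give $h(T')=h(T)$. The second then gives $\rho_{T'}=\rho_T$.

Whether the tree describes $\rho$ exactly is decided by counting its solutions. □

The same weights find a chain, through the classical connection between seriation and the consecutive ones property [25].

**Corollary 3.12.** *Constraint chains are identifiable over arbitrary domains.*

**Proof.** Consider the sets $\{x\}\cup\{y:w(\{x,y\})\ge t\}$, for every variable $x$ and every occurring weight $t$. If some chain describes $\rho$, Lemma 3.10 shows that all these sets are intervals in its order. An order with this property can be found in polynomial time, if one exists [3].

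In any such order, $x\le u<v\le y$ implies

$$w(\{x,y\})\le w(\{x,v\})\le w(\{u,v\}).$$

The chain of consecutive variables is therefore a maximum-weight spanning tree, and hence a tightest one. If any chain describes $\rho$, so does this one. We test it by counting. □

### 3.4. The status of $k$-trees

By a *$k$-tree network* we mean a network whose constraint graph has treewidth at most $k$. A *support* of a hypergraph is a graph on the same vertices in which every hyperedge induces a connected subgraph. Supports of small treewidth were studied in [8], and Gottlob and Greco [16] proved that deciding whether one of treewidth three exists is NP-hard. We need a version with bounded degrees, which is proved in the appendix.

**Lemma 3.13.** *It is NP-hard to decide whether a hypergraph in which every vertex lies in at most eight hyperedges has a support of treewidth at most two.*

**Theorem 3.14.** *Let $k\ge2$.*

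(1) *Over every fixed domain, $k$-tree networks are identifiable.*

(2) *Over unrestricted domains, their recognition problem is NP-hard.*

(3) *Over a domain of size 512, they are not strongly identifiable unless P = NP.*

**Proof.** Part (1) follows from Theorem 3.6. For the other parts, take a hypergraph on $V$ as in Lemma 3.13, and a set $X$ of $k-2$ new vertices. Joining each vertex of $X$ to all other vertices raises the treewidth of a graph on $V$ by exactly $k-2$.

For (2), add as hyperedges all pairs meeting $X$, and the whole set $V\cup X$. A support can be made connected without raising its treewidth above two. So the new hypergraph has a support of treewidth at most $k$ iff the old one has a support of treewidth at most two.

For each hyperedge $e$, put two rows into $\rho$. One has the value $(e,0)$ everywhere. The other has $(e,1)$ on $e$ and $(e,0)$ elsewhere. Projecting $\rho$ onto the edges of a support gives a description of $\rho$: all variables must name the same $e$, and all variables in $e$ must carry the same bit. Conversely, suppose $e$ is disconnected in the graph of a network containing $\rho$. Using $(e,1)$ on just one of its components, and $(e,0)$ elsewhere, gives a solution outside $\rho$. This proves (2).

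For (3), return to the original hypergraph. Introduce a bit $b_e$ for each hyperedge and a bit $u_v$ for each $v\in V\cup X$. The value of variable $v$ lists $u_v$ and the bits $b_e$ with $v\in e$, padded with zeros to nine bits. Let $\sigma$ be the relation obtained from all choices of bits satisfying $\neg(u_x\wedge u_v)$ for $x\in X$ and $v\ne x$.

A support on $V$, with the vertices of $X$ joined to everything, carries a network of unary and binary constraints describing $\sigma$. Conversely, the graph of every description of $\sigma$ has this form. If $e$ were disconnected, we could set $b_e$ to 1 on only one component. If $x$ and $v$ were nonadjacent, we could set both $u_x$ and $u_v$ to 1. With all other bits 0, either choice would satisfy every constraint.

Let $\rho$ consist of the tuples of $\sigma$ in which at most $9(k+1)$ of the underlying bits are 1. It has polynomial size, and it has the same projections as $\sigma$ on every $k+1$ variables. Thus every $k$-tree network containing $\rho$ contains $\sigma$.

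If a support of treewidth at most two exists, every tightest approximation of $\rho$ therefore describes $\sigma$, and its graph restricted to $V$ is such a support. Inspecting the output of a strong identification algorithm would decide the problem of Lemma 3.13. □

## 4. Language-based identification

We now leave the topology unrestricted, and fix a finite language $\Gamma$ on a finite domain $D$. An intractable language can express hard Boolean constraints with the help of auxiliary variables. For identification this is not enough. The auxiliary variables are columns of the data, and a single free choice in each gadget makes the number of tuples exponential. We show that small unary constraints always allow this freedom to be removed.

### 4.1. Preliminaries

A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves every relation in $\Gamma$.

**Definition 4.1** (*Conservative language and projective pair*). The language $\Gamma$ is *3-conservative* if it contains every nonempty unary relation of size at most three. A two-element subset of $D$ is a *projective pair* if every ternary polymorphism acts on it as a projection.

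For a finite language, the existence of a projective pair can be checked by exhaustive search. We use the following form of the CSP dichotomy theorem. For languages with all unary relations, it is due to Bulatov [4].

**Theorem 4.2** (Bulatov [5], Zhuk [31]; see also [6]). *Let $\Gamma$ be finite and contain all singleton unary relations. Then $\Gamma$-networks are tractable, unless there are a set $E\subseteq D$ closed under all polymorphisms and a surjection $\eta:E\to\{0,1\}$ with the following property. Each polymorphism $f$ has an index $i$ such that $\eta(f(a_1,\dots,a_l))=\eta(a_i)$ for all arguments in $E$.*

If $\Gamma$ is 3-conservative, any two elements of $E$ with different images form a projective pair, since polymorphisms preserve that pair. So a 3-conservative language without a projective pair is tractable.

### 4.2. A gadget with exactly three solutions

**Lemma 4.3.** *Let $\Gamma$ be 3-conservative, with a projective pair $\{0,1\}$. Some $\Gamma$-network has exactly three solutions, whose values on three distinguished variables are $100$, $010$, and $001$.*

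**Proof.** Start with the indicator network of [19]. Its variables are the triples $y\in D^3$. For each relation of $\Gamma$ and each ordered choice of three of its tuples, it applies that relation to the list of triples formed coordinatewise. Its solutions are exactly the ternary polymorphisms. For such an $f$, let $\xi(f)\in\{1,2,3\}$ be the index of the projection it induces on $\{0,1\}$.

We allow two modifications of this network: restricting a variable to a set of at most three values, and merging two variables. In terms of solutions, these impose conditions $f(y)\in U$ and $f(y)=f(y')$. Among the resulting networks on whose solutions $\xi$ still takes all three values, choose one with the fewest solutions.

Let $F$ be its solution set, regarded as a set of polymorphisms, and let $F_i=\{f\in F:\xi(f)=i\}$. Write $F_i(y)=\{f(y):f\in F_i\}$, and define $F(y)$ similarly. For a ternary polymorphism $g$ and $f_1,f_2,f_3\in F$, we have

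$$g(f_1,f_2,f_3)\in F,\qquad \xi(g(f_1,f_2,f_3))=\xi(f_{\xi(g)}).\tag{5}$$

For every choice of $t_i\in F_i$ and every $y$, we also have

$$F(y)=\{t_1(y),t_2(y),t_3(y)\}.\tag{6}$$

Otherwise, restricting $y$ to the right side would contradict minimality.

We show that each $F_i$ is a singleton. Suppose, without loss of generality, that $F_1(y)$ contains distinct values $c$ and $d$. Apply (6) first with $t_1(y)=c$ and then with $t_1(y)=d$. This gives $\{t_2(y),t_3(y)\}=\{c,d\}$ for all $t_2\in F_2$ and $t_3\in F_3$. After exchanging the names $c,d$ if necessary,

$$F_1(y)=\{c,d\},\qquad F_2(y)=\{c\},\qquad F_3(y)=\{d\}.\tag{7}$$

It follows that every ternary polymorphism $g$ acts on $\{c,d\}$ as the projection with index $i=\xi(g)$. Indeed, let $z_1,z_2,z_3\in\{c,d\}$. By (7), we can choose $f_j\in F$ with $f_j(y)=z_j$, taking $f_i$ from $F_2\cup F_3$. By (5), the composition $g(f_1,f_2,f_3)$ lies in the same class as $f_i$. That class has only one value at $y$, so $g(z_1,z_2,z_3)=z_i$.

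Now fix $t_i\in F_i$ and put $y'=(t_1(y),t_2(y),t_3(y))\in\{c,d\}^3$. The preceding paragraph, applied to $g=t_i$, gives $t_i(y')=t_i(y)$. Merging $y$ with $y'$ therefore retains $t_1,t_2,t_3$. However, every $f\in F_1$ has $f(y')=t_1(y)$, so the merger removes the members of $F_1$ with the other value at $y$. This contradicts minimality.

Thus $|F|=3$. The distinguished variables are $(1,0,0)$, $(0,1,0)$, and $(0,0,1)$. □

### 4.3. Recognition and description

**Theorem 4.4.** *Let $\Gamma$ be a finite 3-conservative language on a finite domain.*

(1) *If $\Gamma$ has no projective pair, then $\Gamma$-networks are tractable and strongly identifiable.*

(2) *If $\Gamma$ has a projective pair, then their consistency problem is NP-complete and their recognition problem is coNP-complete. Moreover, for every fixed $r$ at least the largest arity in $\Gamma$, it is coNP-hard to distinguish relations described by a $\Gamma$-network from relations described by no network of arity at most $r$.*

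**Proof.** Let $N_\Gamma(\rho)$ consist of all $\Gamma$-constraints on $V$ that every tuple of $\rho$ satisfies. It can be constructed in polynomial time, and it has the least solution set among the $\Gamma$-networks containing $\rho$. A description exists iff this network is one. Recognition is therefore in coNP, and part (1) follows from Theorem 4.2 and Lemma 2.3.

For part (2), write $\mathrm{One}(a,b,c)$ for a copy of the network of Lemma 4.3, with distinguished variables $a,b,c$ and all other variables new. Take a variable $o$ restricted to $\{0\}$. Then $\mathrm{One}(x,\bar x,o)$ defines the negation of a Boolean variable $x$. The four gadgets

$$\mathrm{One}(p_{00},p_{01},x),\quad \mathrm{One}(p_{10},p_{11},\bar x),\quad \mathrm{One}(p_{00},p_{10},y),\quad \mathrm{One}(p_{01},p_{11},\bar y)$$

have exactly one solution for each Boolean pair $(x,y)$. In it, $p_{ij}=1$ iff $(x,y)=(i,j)$. Negating $p_{00}$ gives $x\vee y$.

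By Lemma 4.3, every auxiliary variable in these constructions is a function of the inputs of its gate. Build the circuit $K$ from them, restrict its inputs to $\{0,1\}$, and restrict its clause outputs to $\{1\}$. The resulting $\Gamma$-network simulates $K$, and Lemma 2.5 gives the stated hardness of recognition. Restricting all $\mu_i$ to $\{1\}$ gives the hardness of consistency. □

For $|D|=2$, this is the dichotomy of Kavvadias and Sideri [20]. For the language of all $k$-ary relations, it gives Gottlob's classification [15]. For a symmetric binary relation together with all unary relations, it combines with [13] to show that, unless P = NP, the language is identifiable exactly when the relation is a bi-arc graph.

The number three in Definition 4.1 cannot be lowered.

**Proposition 4.5.** *There is a finite language, containing all nonempty unary relations of size at most two, that is strongly identifiable although its consistency problem is NP-complete.*

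**Proof.** Let $D=\{1,2,3\}\times\{0,1\}$. Take the stated unary relations and the binary relation saying that first coordinates differ. Consistency includes 3-colourability.

Given $\rho$, let $U$ be the set of variables that have no unary constraint in $N_\Gamma(\rho)$. Their second coordinates can be changed freely in any solution. If $2^{|U|}>|\rho|$, the network therefore does not describe $\rho$.

Otherwise there are only $6^{|U|}\le|\rho|^3$ assignments to $U$. Each leaves a binary network with at most two values per variable, which is an instance of 2-SAT. Partial assignments can thus be tested for extendability in time polynomial in the data, and Lemma 2.3 applies. □

## 5. Conclusions

For prescribed schemes, for proper minor-closed topologies over a fixed domain, and for finite 3-conservative languages, finding a description of the data is feasible exactly when reasoning with such descriptions is. In these settings, possession of all the solutions does not make an intractable class easier to recognize. Nor, over a fixed domain, does ignorance of the topology make a tractable class harder.

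The limits of the equivalence are also visible. Without three-element unary constraints, a language can be identifiable merely because its hard instances have too many solutions to list. Without a bound on the domain, trees and chains remain identifiable but 2-trees do not, unless P = NP. Even over a fixed domain, finding a tightest $k$-tree can be NP-hard although finding an exact one is easy.

Two questions remain. We have not classified the languages that fail to be 3-conservative. In addition, the exponent in Theorem 3.6 grows rapidly with the width and the domain size, and we do not know whether it can be made independent of them.

## Appendix A. Proof of Lemma 3.13

We reduce from the following problem, which includes 3-PARTITION and is NP-complete [14]. Given positive integers $a_1,\dots,a_l$ in unary, with sum $qB$, can they be divided into $q$ groups, each with sum $B$?

**Construction.** Let

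$$c_1c_2\cdots c_M=(12)^B\,3\,(12)^B\,3\cdots3\,(12)^B$$

be the word with $q$ blocks $(12)^B$, so that $M=2Bq+q-1$. The vertices are a *spine* $p_0,\dots,p_{2M}$ and a set $Y$ of $M$ *helpers*. For each $i$, the helpers include a sequence $Y_i$ of length $2a_i$, coloured $1,2,1,2,\dots$. The other $q-1$ helpers have colour 3. The hyperedges are:

(i) the consecutive pairs in the spine and in each $Y_i$;

(ii) $Y$, $\;Y\cup\{p_0\}$, $\;Y\cup\{p_{2M}\}$, $\;Y\cup\{p_i:i\text{ even}\}$, and $Y\cup\{p_i:i\text{ odd}\}$;

(iii) for each colour $c$, the set $E_c$ of all helpers of colour $c$ and all spine vertices except those $p_{2j-1}$ with $c_j=c$.

Every vertex lies in at most eight hyperedges.

**From a partition to a support.** Given a partition, list the helpers as $y_1,\dots,y_M$, with $y_j$ of colour $c_j$ and each $Y_i$ appearing consecutively in its own order. Take the spine path and this helper path, and join $y_j$ to $p_{2j-2}$, $p_{2j-1}$, and $p_{2j}$.

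The graph is outerplanar, so its treewidth is at most two. The sets in (i) and (ii) are clearly connected. In $E_c$, each missing vertex $p_{2j-1}$ is bypassed through $y_j$, and every helper is adjacent to an even spine vertex. Thus the graph is a support.

**From a support to a partition.** Let $G$ be a support of treewidth at most two. It has no $K_4$ minor.

First, the spine has no chord. Contracting $Y$ to one vertex closes the spine into a cycle. Suppose $p_ap_b$ is a chord with $b-a\ge2$ minimum. By (ii), $p_{a+1}$ has a neighbour in $Y$, or a spine neighbour whose index has the same parity as its own. By minimality, that neighbour lies outside $\{p_a,\dots,p_b\}$. The cycle then has two crossing chords, which give a $K_4$ minor.

Say that a connected set $Q\subseteq Y$ *straddles* $j$ if it has neighbours $p_a,p_b$ with $a<2j-1<b$. Two disjoint connected sets cannot straddle the same $j$. If they did, we could enlarge them within the connected set $Y$ until they were adjacent. Together with $\{p_0,\dots,p_{2j-1}\}$ and $\{p_{2j},\dots,p_{2M}\}$, they would form a $K_4$ minor.

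For each $j$, take a shortest path within $E_{c_j}$ between the spine vertices on the two sides of $p_{2j-1}$. Since the spine has no chord, its interior is a nonempty connected set $Q_j$ of helpers of colour $c_j$ that straddles $j$.

These sets are pairwise disjoint. Suppose $Q_j$ meets $Q_{j'}$, with $j<j'$. They have the same colour, so $j'>j+1$, and their union straddles $j+1$. But it is disjoint from $Q_{j+1}$, which has another colour. This is impossible.

There are $M$ sets $Q_j$ and $M$ helpers, so each set is a singleton and each helper is assigned to exactly one position. A sequence $Y_i$ cannot have helpers assigned to two different blocks of the word. It would straddle an intervening position $j$ of colour 3, while being disjoint from $Q_j$. Each $Y_i$ is therefore assigned to a single block, and each block receives exactly $2B$ helpers. This is the required partition. □
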